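\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bu}{\bm u}
\newcommand{\hu}{\widehat{\bm u}}
\newcommand{\bv}{\bm v}
\newcommand{\bz}{\bm z}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\one}{\bm 1}
\DeclareMathOperator{\osc}{osc}

\title{\bf A Short Proof of Uniform Consistency in General Pairwise Comparison Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise comparison models recover latent scores from outcomes observed on the edges of a network. Han, Xu and Chen proved by chaining that, for general log-concave models, the maximum likelihood estimator is uniformly consistent on very sparse random graphs. We give a short proof of their theorem, with a slightly better rate and fewer hypotheses. The estimation error solves a linear equation in a weighted graph Laplacian, and the maximum norm of the solution can be bounded without knowing the weights. The proof needs no chaining, level sets or remainder estimates, and the existence of the estimator comes with it. The same equation yields their theorem for deterministic graphs. With one further step, it also removes the logarithmic gap that they left open.
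\end{abstract}

\section{Introduction}

Sports results, preference surveys and online ratings record how subjects fare against each other, two at a time. A standard way to analyze such data gives each of $n$ subjects a latent score $u_i$ and lets a comparison between $i$ and $j$ have density $f(\cdot\,;u_i-u_j)$. The best known case is the Bradley--Terry (BT) model \citep{BT52}, with outcomes $\pm1$ and $f(1;y)=(1+e^{-y})^{-1}$. In a large network, few of the pairs are ever compared. One then asks whether the maximum likelihood estimator (MLE) $\hu$ is still \emph{uniformly consistent}, meaning that $\|\hu-\bu\|_\infty\to0$.

For the BT model, \citet{SY99} proved this on the complete graph, and \citet{HYTC20} proved it on sparse Erd\H{o}s--R\'enyi graphs by chaining. Leave-one-out arguments reach the connectivity threshold, both for the regularized MLE \citep{CFMW19} and for the MLE itself \citep{CGZ22}.

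\citet{HXC23} treated general strictly log-concave $f$. Their main theorem (Theorems 2 and 3 there, for bounded and general outcomes) concerns random graphs with edge probabilities in $[p_n,q_n]$, and gives
\begin{equation}\label{eq:Delta}
\|\hu-\bu\|_\infty\lesssim\Delta_n:=\omega_n\sqrt{\frac{q_n^2(\log n)^3}{np_n^3}},
\end{equation}
where $\omega_n$ is a ratio of noise to curvature. The proof has four parts. A compactness argument derives the existence of $\hu$ from a connectivity condition on the wins. A union bound over cuts verifies that condition. Chaining bounds the error by a graph functional $\Gamma^{RE}_{G_n}$ (their Theorem 4). Finally, a growth estimate for vertex sets bounds $\Gamma^{RE}_{G_n}$ on random graphs.

Two recent papers give new proofs for the BT model, with bounds that do not involve $q_n$. \citet{YM26} show that the level sets of the error shrink geometrically on both sides of its median, and iterate this estimate. \citet{HLX26} pass to a surrogate likelihood and expand around one preconditioned gradient step. They control the linear term by effective resistances and the nonlinear remainder by a level-set estimate for voltages.

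Neither an iteration nor an expansion is needed for \eqref{eq:Delta}. By the mean value theorem, the likelihood equations say exactly that
\[
L_w(\hu-\bu)=\nabla l(\bu),
\]
where $l$ is the log-likelihood and $L_w$ is a weighted Laplacian of the comparison graph. The weights depend on the data in a complicated way. However, \emph{every} Laplacian with spectral gap $\lambda$ has, on centered vectors, an inverse of $\ell_\infty$ operator norm at most $2\log n/\lambda$. It therefore suffices to bound the spectral gap and the $n$ coordinates of $\nabla l(\bu)$. Our results are as follows.

\begin{itemize}
\item We prove the main theorem of \citet{HXC23}, with a rate smaller by the factor $\sqrt{p_n/q_n}$ (Theorem \ref{thm:main} and Corollary \ref{cor:HXC}). No subsets of vertices appear in the proof, and no separate existence theorem is required.
\item From the same equation we obtain their theorem for deterministic graphs (Theorem \ref{thm:RE}).
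\item As a supplement, we remove a further factor $\log n$ from the rate (Theorem \ref{thm:sharp}). This answers a question in their discussion section. The other two proofs do not depend on it.
\end{itemize}

The individual ingredients have precedents. The Laplacian form of the Hessian is well known \citep{CFMW19,HTX24}. Localization through a surrogate likelihood appears in \citet{HLX26}. Our bound on the inverse Laplacian is a standard mixing-time estimate: \citet{KM11} bound the same operator norm for electric routing, and Lemma 2 of \citet{HLX26} is its dual form up to constants. The simplification comes from applying this bound once, to the whole error and with the data-dependent weights, so that no remainder is left. The only results that we quote without proof are standard concentration inequalities.

Section \ref{sec:setup} describes the model, and Section \ref{sec:main} states the results for random graphs. Section \ref{sec:examples} gives examples, Section \ref{sec:graph} treats deterministic graphs, and Section \ref{sec:discussion} concludes. Appendix \ref{app:main} proves the main theorem, and Appendices \ref{app:RE} and \ref{app:sharp} prove the other two.

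\subsection{Notation}

Let $[n]=\{1,\dots,n\}$, with $n\geq8$ throughout. We write $\one$ for the all-ones vector, $t_+=\max\{t,0\}$, and $\osc(\bv)=\max_iv_i-\min_iv_i$. The symbol $\lesssim$ hides an absolute constant.

Graphs $G_n=([n],E_n)$ may have multiple edges, and $\partial S$ is the set of edges with exactly one endpoint in $S$. For an edge $e$ with endpoints $i<j$, define $\ba_e\in\R^n$ by $\ba_e^T\bv=v_i-v_j$. The Laplacian with weights $w_e\geq0$ and its spectral gap are
\[
L_w=\sum_{e\in E_n}w_e\ba_e\ba_e^T,\qquad \lambda_2(L_w)=\min_{\bv\perp\one,\ \|\bv\|_2=1}\bv^TL_w\bv .
\]
When all weights equal one we write $L$. The graph is connected exactly when $\lambda_2(L)>0$.

\section{Problem setup}\label{sec:setup}

\subsection{Pairwise comparisons}

We work in the framework of \citet{HXC23}. The outcomes lie in a symmetric set $A\subseteq\R$, and $f:A\times\R\to(0,\infty)$ satisfies two standing assumptions.

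\begin{Assumption}\label{A1}
For each $y$, $f(\cdot\,;y)$ is a probability density or mass function, and $f(x;y)=f(-x;-y)$.
\end{Assumption}

\begin{Assumption}[strict log-concavity]\label{A2}
The derivatives $g=\partial_y\log f$ and $g_2=\partial_yg$ exist, and $g_2<0$.
\end{Assumption}

\citet{HXC23} also require $f$ to be \emph{valid}. This adds to Assumption \ref{A1} that $f(x;\cdot)$ is bounded, and that it decreases to zero when $x<0$. Our theorems do not need these additions.

Let $M_n=\osc(\bu)$ and $X_y\sim f(\cdot\,;y)$. The constants of their paper are
\begin{gather*}
C_n^{(2)}=\sup_{x\in A,\,|y|\leq M_n}|g(x;y)|,\qquad
C_n^{(3)}=\inf_{x\in A,\,|y|\leq M_n+1}|g_2(x;y)|,\\
C_n^{(4)}=\sup_{|y|\leq M_n}\|g(X_y;y)-\E g(X_y;y)\|_{\psi_2},\qquad
\omega_n=\frac{\min\{C_n^{(2)},C_n^{(4)}\}}{C_n^{(3)}},
\end{gather*}
where $\|Z\|_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\leq2\}$. We assume that $\omega_n<\infty$, as otherwise there is nothing to prove.

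\begin{prop}\label{prop:score}
There is an absolute constant $c_0\geq1$ such that, with $\sigma=c_0\min\{C_n^{(2)},C_n^{(4)}\}$,
\begin{equation}\label{eq:mgf}
\E e^{t g(X_y;y)}\leq e^{\sigma^2t^2/2}\qquad\text{for all }t\in\R,\ |y|\leq M_n.
\end{equation}
\end{prop}

\begin{proof}
Let $\xi=g(X_y;y)$. The bound holds for $\xi-\E\xi$, by the standard estimate for centered bounded or sub-gaussian variables \citep[Proposition 2.5.2]{Ver18}. Concavity gives $f(x;y+t)\leq f(x;y)e^{tg(x;y)}$. Integrating or summing over $x$, we get $1\leq\E e^{t\xi}\leq e^{t\E\xi+\sigma^2t^2/2}$ for all $t$. Hence $\E\xi=0$.
\end{proof}

From now on we write $\kappa=C_n^{(3)}$, so that $\sigma/\kappa=c_0\omega_n$.

\subsection{Comparison graphs}

Each edge $e$ of $G_n$ stands for one comparison. Given $G_n$, the outcomes $X_e\sim f(\cdot\,;\ba_e^T\bu)$ are independent. By Assumption \ref{A1}, the orientation of an edge does not matter.

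\begin{Definition}
Fix an integer $T\geq1$. We write $G_n\sim G(n,p_n,q_n)$ if the numbers $n_{ij}$ of edges joining $i<j$ are independent and $n_{ij}\sim\mathrm{Bin}(T,p_{ij,n})$, with $p_n\leq p_{ij,n}\leq q_n$.
\end{Definition}

\section{Main results}\label{sec:main}

We normalize $u_1=0$. The MLE $\hu$ maximizes
\[
l(\bv)=\sum_{e\in E_n}\log f(X_e;\ba_e^T\bv)
\]
subject to $v_1=0$. The gradient of $l$ at the true score vector is
\[
\bb=\sum_{e\in E_n}\xi_e\ba_e,\qquad \xi_e=g(X_e;\ba_e^T\bu).
\]
Given $G_n$, the $\xi_e$ are independent and satisfy \eqref{eq:mgf}.

\subsection{Existence and uniqueness}

The first lemma reduces existence, uniqueness and the error bound to one linear equation.

\begin{Lemma}\label{lem:linear}
Let $G_n$ be connected. For every realization of the outcomes, there are weights $w_e\geq\kappa$ and a vector $\bz\perp\one$ with the following two properties. First,
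\begin{equation}\label{eq:linear}
L_w\bz=\bb .
\end{equation}
Second, if $\osc(\bz)\leq1$, then $\hu$ uniquely exists and $\|\hu-\bu\|_\infty\leq\osc(\bz)$.
\end{Lemma}

\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

\subsection{Uniform consistency}

The second lemma bounds the solution of \eqref{eq:linear}. It is deterministic, so it does not matter that the weights depend on $\bb$.

\begin{Lemma}\label{lem:inverse}
For any weights $w_e\geq0$ with $\lambda_2(L_w)>0$ and any $\bz\perp\one$,
\[
\|\bz\|_\infty\leq\frac{2\log n}{\lambda_2(L_w)}\,\|L_w\bz\|_\infty .
\]
\end{Lemma}

\begin{proof}
See Appendix \ref{app:inverse}.
\end{proof}

\begin{thm}[uniform consistency]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G_n\sim G(n,p_n,q_n)$ with $Tnp_n\geq64\log n$, and put
\[
\Delta_n'=\omega_n\sqrt{\frac{q_n(\log n)^3}{Tnp_n^2}} .
\]
If $C\Delta_n'\leq1$, then with probability at least $1-n^{-2}$ the MLE uniquely exists and $\|\hu-\bu\|_\infty\leq C\Delta_n'$.
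\end{thm}

\begin{proof}
See Appendix \ref{app:thm}.
\end{proof}

\begin{cor}[Theorems 2 and 3 of \citealp{HXC23}]\label{cor:HXC}
Let $f$ be valid and strictly log-concave, let $G_n\sim G(n,p_n,q_n)$, and put $C_n^{(1)}=\PP(X_{M_n}\geq0)$. Suppose that
\[
\Delta_n\to0\qquad\text{and}\qquad\frac{\log n}{np_n|\log C_n^{(1)}|}\to0,
\]
with $\Delta_n$ as in \eqref{eq:Delta}. Then for all large $n$, with probability at least $1-n^{-2}$, the MLE uniquely exists and $\|\hu-\bu\|_\infty\leq C\Delta_n$. The same holds with $C_n^{(2)}/C_n^{(3)}$ in place of $\omega_n$.
\end{cor}

\begin{proof}
Validity gives $\PP(X_{M_n}<0)\leq\PP(X_0<0)\leq1/2$. So $|\log C_n^{(1)}|\leq\log2$, and hence $np_n/\log n\to\infty$. Now apply Theorem \ref{thm:main}, noting that $\Delta_n'\leq\Delta_n$ and $\omega_n\leq C_n^{(2)}/C_n^{(3)}$.
\end{proof}

\subsection{Removing the logarithmic gap}

The factor $\log n$ in Lemma \ref{lem:inverse} can be avoided by a somewhat longer argument, which deletes the vertex where $\bz$ is largest.

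\begin{thm}\label{thm:sharp}
If $Tnp_n\geq160\log n$, then Theorem \ref{thm:main} holds, for another absolute constant $C$, with $\Delta_n'$ replaced by
\[
\Delta_n''=\omega_n\sqrt{\frac{q_n\log n}{Tnp_n^2}} .
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{remark}
When $\omega_n$ and $q_n/p_n$ are bounded, uniform consistency thus holds as soon as $np_n/\log n\to\infty$. For the BT model on Erd\H{o}s--R\'enyi graphs this is due to \citet{CGZ22}. For general $f$, \citet{HTX24} obtain the rate $\sqrt{\log n/(np_n)}$ for each coordinate, assuming more smoothness and $np_n/(\log n)^8\to\infty$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Binary and multiple outcomes}

In the BT model, $|g|\leq1$ and $|g_2(x;y)|\geq e^{-|y|}/4$, so $\omega_n\leq4e^{M_n+1}$. More generally, $\omega_n$ is bounded whenever $A$ is finite, $g_2$ is continuous in $y$ and $M_n$ is bounded. This covers the Thurstone--Mosteller, Rao--Kupper and Davidson models considered in Section 4 of \citet{HXC23}.

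\subsection{Continuous outcomes}

In the paired cardinal model, $X_y\sim\mathcal N(y,\tau^2)$. Here $g(x;y)=(x-y)/\tau^2$, so $\omega_n\lesssim\tau$. Our theorems then place no restriction on $M_n$. Corollary 6 of \citet{HXC23} has one, because existence is derived there from the pattern of wins and losses.

\section{Comparison graph structure}\label{sec:graph}

We now let $G_n$ be a fixed connected graph. For $\varnothing\neq S\subsetneq[n]$, put $h(S)=|\partial S|/\min\{|S|,n-|S|\}$.

\begin{Definition}[\citealp{HXC23}]
A sequence $\varnothing\neq A_1\subsetneq\dots\subsetneq A_K\subseteq[n]$ is \emph{admissible} if, for each $k<K$, at least half of the edges of $\partial A_k$ have their outer endpoint in $A_{k+1}$. Set
\[
\Gamma_{G_n}^{RE}=\max\sum_{k=1}^{K-1}\sqrt{\frac{\log n}{h(A_k)}},
\]
where the maximum is over all admissible sequences.
\end{Definition}

\begin{thm}[uniform consistency, deterministic graphs]\label{thm:RE}
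There is an absolute constant $C$ with the following property. If $G_n$ is connected and $C\omega_n\Gamma_{G_n}^{RE}\leq1$, then with probability at least $1-n^{-2}$ the MLE uniquely exists and $\|\hu-\bu\|_\infty\leq C\omega_n\Gamma_{G_n}^{RE}$.
\end{thm}

\begin{proof}
See Appendix \ref{app:RE}.
\end{proof}

\begin{remark}
This contains Theorem 4 of \citet{HXC23}, which assumes that $\omega_n\Gamma_{G_n}^{RE}\to0$ and also that a win is observed in each direction across every cut. Since the bound is defined through nested sets, the proof has to exhibit some, and we keep their use of level sets and their union bound over cuts. They grow two sequences with prescribed step sizes, prove that both are admissible, and join them. We use one sequence and take each new level to be a median, which makes admissibility automatic.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proofs use two properties of the model: the variables $\xi_e$ are sub-gaussian, and the curvature is bounded below near the truth. They need no upper bound on the curvature and no third derivative, because the weights in \eqref{eq:linear} are never compared with their values at $\bu$.

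Our rates for random graphs retain a factor $\sqrt{q_n/p_n}$, since $\|\bb\|_\infty$ is governed by the largest degree. For the BT model, the bounds of \citet{YM26} and \citet{HLX26} avoid this factor, and they are stronger than ours on very unbalanced graphs. We do not know whether it can be removed from Theorem \ref{thm:sharp}.

\appendix
\section*{Appendices}

\section{Proof of the main theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}

We add to each term of the log-likelihood a penalty that vanishes near the truth:
\[
\psi_e(t)=\log f(X_e;\ba_e^T\bu+t)-\frac\kappa2(|t|-1)_+^2,\qquad
\Psi(\bv)=\sum_{e\in E_n}\psi_e(\ba_e^T\bv).
\]
Then $\psi_e'$ is continuous and $\psi_e'(0)=\xi_e$. Moreover $\psi_e''(t)\leq-\kappa$, for $|t|<1$ by the definition of $\kappa$ and for $|t|>1$ because of the penalty. By the mean value theorem,
\begin{equation}\label{eq:slope}
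\frac{\psi_e'(s)-\psi_e'(t)}{t-s}\geq\kappa\qquad\text{for all }s\neq t.
\end{equation}
As $G_n$ is connected, $\Psi$ is strongly concave on $\one^\perp$ and has a unique maximizer $\bz$ there. Since $\Psi$ is invariant under shifts by multiples of $\one$, we have $\nabla\Psi(\bz)=0$. By \eqref{eq:slope} with $s=0$, we can write $\psi_e'(\ba_e^T\bz)=\xi_e-w_e\ba_e^T\bz$ with $w_e\geq\kappa$. Thus
\[
0=\nabla\Psi(\bz)=\sum_{e\in E_n}(\xi_e-w_e\ba_e^T\bz)\,\ba_e=\bb-L_w\bz .
\]
If $\osc(\bz)\leq1$, every penalty has derivative zero at $\bz$, so $\nabla l(\bu+\bz)=0$. The function $l$ is shift invariant, and by connectivity it is strictly concave on $\{v_1=0\}$. Its unique maximizer there is therefore $\hu=\bu+\bz-z_1\one$. \qed

\subsection{Proof of Lemma \ref{lem:inverse}}\label{app:inverse}

Write $\lambda=\lambda_2(L_w)$. For $s\geq0$, the matrix $e^{-sL_w}$ is stochastic. Indeed, its rows sum to one because $L_w\one=0$, and it equals $e^{-sc}e^{s(cI-L_w)}$, where $cI-L_w$ has nonnegative entries for large $c$. Hence it does not increase $\|\cdot\|_\infty$. Also $\|e^{-tL_w}\bz\|_2\leq e^{-\lambda t}\|\bz\|_2$, since $\bz\perp\one$. The identity
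\[
\bz=e^{-tL_w}\bz+\int_0^te^{-sL_w}L_w\bz\,ds
\]
now gives
\[
\|\bz\|_\infty\leq\sqrt n\,e^{-\lambda t}\|\bz\|_\infty+t\,\|L_w\bz\|_\infty .
\]
Take $t=(\log n)/\lambda$, so that $\sqrt n\,e^{-\lambda t}\leq1/2$, and rearrange. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

Put $d=Tnp_n$ and $B=4\sigma\sqrt{Tnq_n\log n}$.

\emph{The spectral gap.} We use the matrix Chernoff inequality \citep[Theorem 1.1]{Tro12}: if $Y$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, and $\lambda_{\min}(\E Y)\geq\mu$, then $\PP(\lambda_{\min}(Y)\leq\mu/2)\leq me^{-\mu/(8R)}$. As in \citet[Section 5.3]{Tro15}, apply it to $L$ on $\one^\perp$. Each potential edge contributes an independent summand of norm at most $2$, and $\E L\succeq Tp_n(nI-\one\one^T)$. Hence
\begin{equation}\label{eq:gap}
\PP\big(\lambda_2(L)\leq d/2\big)\leq ne^{-d/16}\leq n^{-3}.
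\end{equation}

\emph{The gradient.} Given $G_n$, the coordinate $b_i$ is a sum of $\deg(i)$ independent terms $\pm\xi_e$. For $\sigma|t|\leq1$, \eqref{eq:mgf} gives
\[
\E e^{tb_i}\leq\E e^{\sigma^2t^2\deg(i)/2}\leq\big(1+q_n(e^{\sigma^2t^2/2}-1)\big)^{Tn}\leq e^{Tnq_n\sigma^2t^2}.
\]
Markov's inequality with $\sigma t=\pm2\sqrt{\log n/(Tnq_n)}$ yields
\begin{equation}\label{eq:b}
\PP(|b_i|>B)\leq2e^{4\log n-8\log n}=2n^{-4}.
\end{equation}

\emph{Conclusion.} With probability at least $1-3n^{-3}\geq1-n^{-2}$, we have $\lambda_2(L)>d/2$ and $\|\bb\|_\infty\leq B$. Then $G_n$ is connected, and we take $w$ and $\bz$ from Lemma \ref{lem:linear}. Since $L_w\succeq\kappa L$, Lemma \ref{lem:inverse} gives
\[
\osc(\bz)\leq2\|\bz\|_\infty\leq\frac{8B\log n}{\kappa d}=32c_0\Delta_n' .
\]
With $C=32c_0$ this is at most one, and Lemma \ref{lem:linear} finishes the proof. \qed

\section{Proof of Theorem \ref{thm:RE}}\label{app:RE}

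Let $\varnothing\neq S\subsetneq[n]$ and $s=\min\{|S|,n-|S|\}$. Edges inside $S$ cancel in $b(S):=\sum_{i\in S}b_i$, which leaves $|\partial S|$ independent terms $\pm\xi_e$. By \eqref{eq:mgf} and Markov's inequality, the bound
\begin{equation}\label{eq:cut}
b(S)\leq\sigma\sqrt{8s|\partial S|\log n}=\sigma|\partial S|\sqrt{\frac{8\log n}{h(S)}}
\end{equation}
fails with probability at most $n^{-4s}$. At most $2n^s$ sets have a given $s$. So \eqref{eq:cut} holds for all $S$ with probability at least $1-2\sum_{s\geq1}n^{-3s}\geq1-n^{-2}$. We work on this event.

Take $w$ and $\bz$ from Lemma \ref{lem:linear}. Start from $t_1=\max_iz_i$, and set $A_k=\{i:z_i\geq t_k\}$. While $A_k\neq[n]$, list the value of $\bz$ at the outer endpoint of each edge of $\partial A_k$, and let $t_{k+1}$ be a median that belongs to this list. The $t_k$ are strictly decreasing coordinates of $\bz$, so the process stops at $t_K=\min_iz_i$.

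At least half of the listed values are $\geq t_{k+1}$, so the sequence $(A_k)$ is admissible. At least half are $\leq t_{k+1}$, so summing \eqref{eq:linear} over $A_k$ gives
\[
b(A_k)=\sum_{\substack{e=\{i,j\}\in\partial A_k\\ i\in A_k}}w_e(z_i-z_j)\geq\frac{\kappa|\partial A_k|}{2}\,(t_k-t_{k+1}),
\]
all terms of the sum being positive. Combining this with \eqref{eq:cut},
\[
\osc(\bz)=\sum_{k=1}^{K-1}(t_k-t_{k+1})\leq\frac{2\sigma}{\kappa}\sum_{k=1}^{K-1}\sqrt{\frac{8\log n}{h(A_k)}}\leq6c_0\,\omega_n\Gamma_{G_n}^{RE}.
\]
Lemma \ref{lem:linear} finishes the proof, with $C=6c_0$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We use the leave-one-out idea of \citet{CFMW19} and \citet{CGZ22}. Applying it only at an extreme coordinate of $\bz$ lets us do without an upper bound on the curvature. Let $d$ and $B$ be as in Appendix \ref{app:thm}, now with $d\geq160\log n$.

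Let $L^{(i)}$ and $\Psi^{(i)}$ be the analogues of $L$ and $\Psi$ for the graph with vertex $i$ deleted. Let $\bz^{(i)}$ be the centered maximizer of $\Psi^{(i)}$, or zero if that graph is disconnected. Let $J_i^-$ and $J_i^+$ index the $\lceil n/3\rceil$ smallest and largest coordinates of $\bz^{(i)}$, with ties broken by label. Finally, let $\bm\eta^{(i)}$ be the vector $\sum_{e\ni i}\xi_e\ba_e$ with its $i$th coordinate deleted.

\emph{A good event.} With probability at least $1-8n^{-3}\geq1-n^{-2}$, the following hold for every $i$:
\begin{itemize}
\item[(a)] $\lambda_2(L^{(i)})\geq d/4$ and $|b_i|\leq B$;
\item[(b)] $\|\bm\eta^{(i)}\|_2\leq2B$;
\item[(c)] at least $d/6$ edges join $i$ to each of $J_i^-$ and $J_i^+$.
\end{itemize}
To see this, fix $i$. By \eqref{eq:b} and the argument for \eqref{eq:gap} on $n-1$ vertices, (a) fails with probability at most $2n^{-4}+ne^{-d/32}\leq3n^{-4}$.

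For (b) and (c), recall the Chernoff bounds for a sum $N$ of independent Bernoulli variables: $\PP(N\geq2\mu)\leq e^{-\mu/3}$ if $\E N\leq\mu$, and $\PP(N\leq\mu/2)\leq e^{-\mu/8}$ if $\E N\geq\mu$. The first gives $\deg(i)\leq2Tnq_n$, except with probability at most $n^{-4}$. By \eqref{eq:mgf}, $(\eta^{(i)}_j)^2\leq10\sigma^2n_{ij}\log n$ for all $j\neq i$, except with probability at most $2n^{-4}$. Summing over $j$ gives (b).

The sets $J_i^\pm$ depend only on the comparisons that do not involve $i$, so they are independent of the edges at $i$. The second Chernoff bound, with $\mu=d/3$, shows that (c) fails with probability at most $2e^{-d/24}\leq2n^{-4}$. A union bound over $i$ proves the claim.

\emph{The error bound.} On this event $G_n$ is connected, by (a) and (c). Take $w$ and $\bz$ as constructed in Appendix \ref{app:linear}, and choose $i$ with $z_i=\max_jz_j$. For $j\neq i$, let $r_j$ be the sum of $w_e(z_i-z_j)$ over the edges joining $i$ and $j$. These numbers are nonnegative, and the $i$th row of \eqref{eq:linear} reads
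\begin{equation}\label{eq:row}
\sum_{j\neq i}r_j=b_i\leq B.
\end{equation}
In particular $\|\bm r\|_2\leq B$.

Let $\bz'$ be $\bz$ with its $i$th coordinate deleted. The other rows of $\nabla\Psi(\bz)=0$ read $\nabla\Psi^{(i)}(\bz')=-\bm\eta^{(i)}-\bm r$, whereas $\nabla\Psi^{(i)}(\bz^{(i)})=0$. Let $\bv$ be $\bz'-\bz^{(i)}$ shifted to have mean zero. By (a), \eqref{eq:slope} and (b),
\[
\frac{\kappa d}{4}\|\bv\|_2^2\leq\kappa\,\bv^TL^{(i)}\bv\leq\bv^T\big(\nabla\Psi^{(i)}(\bz^{(i)})-\nabla\Psi^{(i)}(\bz')\big)\leq3B\|\bv\|_2 .
\]
Hence $\osc(\bv)\leq2\|\bv\|_2\leq24B/(\kappa d)$.

By (c) and \eqref{eq:row}, some $j\in J_i^-$ has $z_i-z_j\leq6B/(\kappa d)$. Every $k\notin J_i^-\cup\{i\}$ has $z_k^{(i)}\geq z_j^{(i)}$, and therefore $z_k\geq z_j-\osc(\bv)$. Since $|J_i^-|<n/2$, more than half of the coordinates of $\bz$ lie within $30B/(\kappa d)$ of the maximum.

The same argument at a smallest coordinate, with signs reversed and $J^+$ in place of $J^-$, puts more than half of them within $30B/(\kappa d)$ of the minimum. Some coordinate has both properties, so
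\[
\osc(\bz)\leq\frac{60B}{\kappa d}=240c_0\Delta_n''.
\]
Lemma \ref{lem:linear} finishes the proof, with $C=240c_0$. \qed

\end{document}
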